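# Kalman filtering and smoothing of diffusive fields in polylogarithmic time per point observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast Kalman filters for spatial fields spend time at least linear in the state dimension $d$ on every step, even when the step brings a single observation. We reduce this cost exponentially for advection–diffusion models on grids of fixed dimension $m$. We assume nearest-neighbor dynamics in which diffusion dominates drift and growth is at most polynomial, and process noise that is independent and of comparable size across locations. Observations are pointwise, at arbitrary places and times.

Our deterministic algorithm inserts or deletes an observation, or returns any entry of the posterior mean or covariance to accuracy $\varepsilon$. Each operation takes worst-case time polylogarithmic in $d$, the horizon, $1/\varepsilon$ and the magnitude of the data. Initialization is polylogarithmic for constant coefficients and nearly linear in $d$ for time-invariant ones. With constant coefficients and $b\le d$ observations per step, the forward filter uses memory $b^{m/(m+2)}d^{2/(m+2)}$ up to logarithms, which we prove optimal at inverse-polynomial accuracy. Under the online matrix-vector conjecture, polylogarithmic time is impossible for wave dynamics, and for updating a smoother with spatially correlated noise. The logarithmic exponents are large, so these are results about asymptotic complexity.

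**Keywords:** data assimilation, dynamic algorithm, effective rank, hierarchical matrices, lower bounds

## 1 Introduction

Many spatial fields are monitored through a small number of point measurements. In a linear-Gaussian model the Kalman filter and smoother give the exact posterior, but they manipulate $d\times d$ covariance matrices, where $d$ is the number of grid values. It is natural to ask how much computation one new measurement really requires.

Two families of fast methods are relevant. The first uses global low-rank structure. Building on Paninski (2010), Pnevmatikakis et al. (2014) write the posterior covariance as the prior covariance minus a matrix of rank $k$. A step then costs about $k^2d$, provided the prior is easy to work with. Their bound on $k$ grows with the number of observations per step and with the correlation time, and they leave non-normal dynamics and higher-order temporal priors open. Later low-rank filters include Schmidt et al. (2023) and Pförtner et al. (2024).

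The second family uses spatial structure. Examples are hierarchical matrices for random-walk dynamics (Li et al., 2014), multiresolution and Vecchia approximations (Jurek and Katzfuss, 2021; Nag and Katzfuss, 2026), and quasiseparable solutions of the steady-state Riccati equation (Massei and Saluzzi, 2024).

The filters in both families propagate a vector of length $d$ through every time step, so their cost over $T$ steps is at least $dT$. We show that for diffusive models this is unnecessary. With constant coefficients, $N$ point observations can be assimilated in time $N\,\mathrm{polylog}(dT/\varepsilon)$. After each one, any entry of the posterior mean or covariance of the whole trajectory is available in polylogarithmic time. Observations may arrive out of order or be withdrawn, and the dynamics may be non-normal or undamped. Section 2 gives the assumptions. We also determine the memory needed for forward filtering, and give conditional lower bounds for two kinds of model outside our class.

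The closest algorithmic precedent we know is Minden et al. (2016). They update hierarchical factorizations of elliptic integral operators in polylogarithmic time, assuming that certain blocks compress well. Logarithmic-time inference on trees goes back to Delcher et al. (1996). Here the model is a space-time grid, and we prove the rank, error and precision bounds for every observation pattern.

Several of our tools are borrowed. Nested bases come from $\mathcal H^2$-matrices (Hackbusch et al., 2000). Low-dimensional spaces of local solutions were developed by Bebendorf and Hackbusch (2003) and Babuška and Lipton (2011); see also Schleuß and Smetana (2022) and Ma (2023). Exponential weights are due to Combes and Thomas (1973). The principle that only departures from the prior need to be stored is that of Pnevmatikakis et al. (2014).

## 2 Basic setup

Fix $m,q\ge1$; implicit constants may depend on both. The state has $q$ components at each location $z\in(\mathbb Z/n\mathbb Z)^m$, so $d=qn^m$. We take $n\ge8$ a power of two and $T=4^L\ge n^2$. For $0\le t<T$,

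$$x_t=A_tx_{t-1}+\xi_t,\qquad \xi_t\sim\mathcal N(0,V_t)\ \text{independent},\tag{1}$$

with $x_{-1}=0$ and $A_0=0$. The model is *time-invariant* if $V_t$ and, for $t\ge1$, $A_t$ do not depend on $t$. It is *homogeneous* if it is also invariant under translations of the grid.

A *site* is a pair $\sigma=(z,t)$. An observation there has the form $y=\beta^Tx_t(z)+\mathcal N(0,1/\omega)$, with independent noise. Summing over the observations at $\sigma$, put $D_\sigma=\sum\omega\beta\beta^T$ and $f_\sigma=\sum\omega y\beta$. Let $D=\mathrm{blkdiag}\{D_\sigma\}$, $V=\mathrm{blkdiag}\{V_t\}$ and $(Pu)_t=u_t-A_tu_{t-1}$. The posterior of the trajectory is $\mathcal N(\bar x,H^{-1})$, where

$$H=P^TV^{-1}P+D,\qquad H\bar x=f.\tag{2}$$

If no observation is later than $t$, the marginal at time $t$ is the output of the Kalman filter.

Let $\nabla$ be the forward-difference gradient and $\Delta=\nabla^T\nabla$. We assume the following, for numbers $K\ge4m$ and $\Gamma\ge2$.

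**(A1) Locality.** The block $A_t(z,z')$ vanishes unless $|z-z'|_\infty\le1$, and $\|A_t\|\le2$. Each $V_t$ is block diagonal over locations, with $I\preceq V_t\preceq KI$.

**(A2) Diffusion dominates drift.** Put $A_t^{(i)}(z,z')=(z_i-z_i')A_t(z,z')$, with $z_i-z_i'\in\{-1,0,1\}$. For all $t$ and $x$,

$$\|\nabla x\|^2+\sum_{i=1}^m\|A_t^{(i)}x\|^2\le K\left(\|x\|^2-\|A_tx\|^2\right)+\frac{K^2}{n^2}\|x\|^2.$$

**(A3) Magnitudes.** All products $A_tA_{t-1}\cdots A_s$, and all $D_\sigma$ and $f_\sigma$, have norm at most $\Gamma$.

Section 3.2 shows that $K$ is independent of $n$ for standard advection–diffusion schemes. We write $\ell=\log(dTK\Gamma/\varepsilon)$, and $\tilde O(\cdot)$ hides factors polynomial in $K$ and $\ell$.

Since $\|P\|\le3$ and $\|P^{-1}\|\le T\Gamma$, the number

$$\kappa=16KdT^2\Gamma^2$$

bounds $\|H\|$, $\|H^{-1}\|$, $\|f\|+1$, $dT$ and $n^4$. For a set of sites $\Omega$, the principal submatrix $H_\Omega$ satisfies $\|H_\Omega^{-1}\|\le\kappa$. Blocks of $H$ between disjoint sets of sites have norm at most $9$.

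## 3 Fast filtering and smoothing

Inside a space-time box, the posterior mean is the sum of a response to nearby data and a response to everything farther away. We will show that the second term lies, to high accuracy, in a subspace of polylogarithmic dimension. This subspace depends only on the nearby data. An observation therefore changes the subspaces of only a bounded number of boxes at each scale. All other boxes keep the subspaces they had under the prior.

### 3.1 The algorithm

For $1\le j\le L$, partition the sites into aligned *level-$j$ boxes* of spatial side $\min(2^j,n)$ and duration $4^j$. The boxes form a tree, whose root is the single box at level $L$. The distance between boxes of one level is the $\ell_\infty$ distance between their indices, taken cyclically in space. The *neighbors* of $R$ are the boxes at distance at most one, and $\Omega_R$ is their union.

The matrix $H$ couples sites at most two steps apart in space and one step apart in time. Hence $(Hu)|_R$ depends only on $u|_{\Omega_R}$.

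Each box has a basis matrix $U_R$, which is never formed explicitly. Given coefficients $c=(c_R)$ at one level, let $Uc$ be the function equal to $U_Rc_R$ on $R$. We store the quadratic form

$$G_R(c,\alpha)=\|(HUc-\alpha f)|_R\|^2,$$

which involves the scalar $\alpha$ and the coefficients of the neighbors of $R$. At level 1 we take $U_R=I$ and read $G_R$ from the rows of $H$ and $f$. Higher levels use the tolerances

$$\eta_j=\varepsilon\,\kappa^{-1-6(L+1-j)},\qquad\theta_j=6\kappa\eta_j.$$

**Algorithm 1** *Construction of the record $(E_R,G_R)$ of a box at level $j\ge2$*

1. Summing over the level-$(j-1)$ boxes in $\Omega_R$, form
$$F_R(c,\alpha)=\|c\|^2+\alpha^2+\eta_j^{-2}\sum_{R'\subset\Omega_R}G_{R'}(c,\alpha).$$
Here $c$ contains the coefficients of these boxes and of their neighbors.
2. Let $\Theta_R$ be the diagonal block of $F_R^{-1}$ indexed by the children of $R$.
3. Let the columns of $E_R$ be orthonormal eigenvectors of $\Theta_R$ for the eigenvalues above $\theta_j^2$. This defines $U_R=\mathrm{blkdiag}\{U_{R'}:R'\text{ a child of }R\}\,E_R$.
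4. Once the neighbors of $R$ have completed step 3, set $G_R(c,\alpha)=\sum_{R'\text{ a child of }R}G_{R'}(Ec,\alpha)$. Here $E$ applies each box's matrix to that box's coefficients.

The records for $D=0$, $f=0$ are kept in a *prior table*. Records recomputed after updates are kept in balanced search trees.

**Algorithm 2** *Updates and queries*

- **Update.** Change $(D_\sigma,f_\sigma)$. For $j=1,\dots,L$, recompute the records within distance 4 of the level-$j$ box containing $\sigma$.
- **Mean query.** Find the minimizer $\hat c$ of $G_{\rm root}(c,1)$. Evaluate $\hat x=U_{\rm root}\hat c$ at the requested site by applying the matrices $E_R$ along the path from the root.
- **Covariance query.** To obtain $[H^{-1}]_{ii'}$, query coordinate $i$ before and after adding the unit vector $e_{i'}$ to $f$. Return the difference and restore the old records.

The basis functions jump across box boundaries. This is harmless, because $G_R$ measures the true residual, jumps included. The error grows by a polynomial factor at each level, which is affordable because the rank depends only polylogarithmically on the tolerance.

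### 3.2 Examples covered by the assumptions

Explicit finite-difference schemes for advection–diffusion–reaction systems take the form

$$A_t=I-S+W,\qquad S=\nabla^Ta\nabla+c_0,\qquad W=n^{-1}\sum_iv_i\nabla_i+n^{-2}c_1.$$

Suppose that:

- $a$ assigns to each edge a symmetric block $\succeq a_0I$, where $a_0>0$, and blocks on consecutive collinear edges differ by at most $C/n$;
- $c_0,c_1,v_i$ act location by location, with $c_0\succeq0$ and $\|c_1\|,\|v_i\|\le C$;
- the time step is small enough that $S\preceq I$.

The coefficients may vary arbitrarily in time. Then (A2) holds for large $n$, with $K$ depending only on $a_0$, $C$ and $m$.

To see this, note that $\|(I-S)x\|^2\le\|x\|^2-a_0\|\nabla x\|^2$ and $\|Wx\|=O(\|\nabla x\|/n+\|x\|/n^2)$. For large $n$ we get $\|A_t\|\le2$ and

$$\|A_tx\|^2\le\|x\|^2-\tfrac12a_0\|\nabla x\|^2+O(n^{-2})\|x\|^2.$$

Also $(S^{(i)}x)(z)=a_+x(z+e_i)-a_-x(z-e_i)$, where $a_\pm\preceq I$ are the two adjacent edge blocks. Hence $\|A_t^{(i)}x\|\le2\|\nabla x\|+2C\|x\|/n$, and (A2) follows.

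Absorbing boundaries of any shape are allowed. Replacing $A_t$ by $1_BA_t1_B$ preserves (A2) with $2K$ in place of $K$, since $\|\nabla x\|^2\le2\|\nabla(1_Bx)\|^2+8m\|1_{B^c}x\|^2$.

The product bound in (A3) holds for contractions. It holds with $\Gamma=\sqrt d$ if all $A_t$ are nonnegative with column sums at most one.

### 3.3 Analysis of the effective rank

For $\Omega=\Omega_R$, let $\partial\Omega$ consist of the sites of $\Omega$ within two spatial steps and one time step of a site outside $\Omega$. Distant data influence $R$ only through this layer. The following bound is proved in appendix A.

**Theorem 3.1.** *Assume (A1)–(A3) and let $0<\delta<1$. For every box $R$, the block $[H_\Omega^{-1}]_{R,\partial\Omega}$ is within $\delta$, in spectral norm, of a matrix of rank*

$$O\left(K^{3m/2+2}\log^{m+2}(\kappa/\delta)\right).$$

The proof uses nothing about the observations except that $D$ is positive semidefinite and block diagonal over sites.

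## 4 Analysis of the filter-smoother

### 4.1 Accuracy and cost

Our main result is proved in appendix B.

**Theorem 4.1.** *Let $0<\varepsilon<1$, and suppose that (A1)–(A3) hold throughout an arbitrary sequence of updates and queries.*

1. *At all times $\|\hat x-\bar x\|\le\varepsilon$. Covariance queries have error at most $2\varepsilon$.*
2. *Each update or query performs $O(\log T)$ dense matrix operations of order $O(K^{3m/2+2}\ell^{2m+4})$, and so takes worst-case time $\tilde O(1)$. If the entries of $A_t,V_t^{-1},D,f$ are dyadic numbers with $O(\ell)$ bits, it can be carried out with $\tilde O(1)$ bit operations.*
3. *Initialization takes time and space $\tilde O(1)$ for a homogeneous model and $\tilde O(d)$ for a time-invariant model. Each update adds $\tilde O(1)$ space. Changing $s$ blocks of the matrices $A_t,V_t$ takes time $\tilde O(s)$.*

The records depend only on the current $(H,f)$, so errors do not accumulate over operations. A time-varying model is handled by starting from $A_t=0$, $V_t=I$ and entering the coefficients as they become known.

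### 4.2 Memory of the forward filter

In *forward filtering*, every operation concerns the current time $t$, which never decreases. Suppose that at most $b$ sites are observed per step, where $1\le b\le d$. Put

$$k_*=b^{m/(m+2)}d^{2/(m+2)}.$$

**Theorem 4.2.**

1. *For a homogeneous model satisfying (A1)–(A3), forward filtering can be done in space $\tilde O(k_*)$, with the accuracy and time bounds of Theorem 4.1.*
2. *For all large $n$ there is such a model, with $K=O(1)$, $\Gamma=2$ and $T=n^4$, for which any algorithm that reports the filter mean with entrywise error below $1/(16d^2T)$ needs $\Omega(k_*)$ bits.*

With one observation per step on a planar grid, the optimal memory is thus $\sqrt d$ up to logarithms. This is less than the size of one state vector. In the example behind part 2, the prior and posterior covariances differ by a matrix with $\Omega(k_*)$ eigenvalues of at least inverse-polynomial size. A dense low-rank factor of that accuracy has $\Omega(k_*d)$ entries.

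### 4.3 Limits of the method

The online matrix-vector (OMv) problem gives an $r\times r$ Boolean matrix $M$ and then $r$ vectors $v$. Each Boolean product $Mv$ must be returned before the next vector arrives. Henzinger et al. (2015) conjecture that, for every $\delta>0$, no algorithm with error probability at most $1/3$ does this in total time $O(r^{3-\delta})$. They show that allowing polynomial preprocessing does not change the conjecture.

**Theorem 4.3.** *Assume the OMv conjecture. There is a constant $C$ such that the following holds for every $\delta>0$, for algorithms with polynomial initialization time and accuracy $d^{-C}$ on horizons $T\le d^C$.*

1. *There is a homogeneous wave model with $m=1$, satisfying (A1)–(A3) with $K=3n$, for which forward filtering is impossible in amortized time $O(d^{1-\delta})$ per operation.*
2. *For the heat equation $A=I-\Delta/8$ with $m=q=1$ and $V_t=I+\mathbf 1\mathbf 1^T/n$, arbitrary updates and mean queries are impossible in amortized time $O(d^{1/2-\delta})$ per operation.*

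Under the conjecture, then, the polynomial dependence on $K$ in Theorem 4.1 cannot be removed. Nor can independence of the noise across locations simply be dropped. The lower bounds are proved in appendix C.

## 5 Application to high-dimensional smoothing

One often wants a smoother prior than (1). A standard choice iterates the diffusion operator (see Lindgren et al., 2024):

$$P^px=\xi,\qquad\xi\sim\mathcal N(0,I).\tag{3}$$

This is an autoregression of order $p$, an instance of the higher-order priors raised by Pnevmatikakis et al. (2014).

**Theorem 5.1.** *Fix $p$, and let $q=1$ and $n\ge16p$. Suppose the dynamics are homogeneous, $\|A\|\le1$, and (A1)–(A3) hold. Then the prior (3) admits initialization, updates and queries in time $\tilde O(1)$ with the accuracy of Theorem 4.1, and forward filtering in space $\tilde O(k_*)$.*

The proof is in appendix D.

For either prior, $O(1)$ queries give the predictive mean and variance of any observation. Inserting $N$ observations one at a time therefore yields all the terms of the marginal log-likelihood in time $\tilde O(N)$ after initialization. Deleting and reinserting each observation yields all leave-one-out predictions at the same cost. The algorithm is deterministic, so its guarantees also hold when sensor locations are chosen from its earlier answers.

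## 6 Discussion

For diffusive fields observed at points, the cost of exact-to-tolerance Bayesian updating is governed by the number of observations. With constant coefficients, the grid size and horizon enter the running time only through logarithms.

With cubic-time linear algebra, our bound is $O(K^{9m/2+6}\ell^{6m+13})$ arithmetic operations per update. We have not optimized it or tested the method numerically, and we make no claim about speed at practical grid sizes. The accuracy proof does not use (A2), so the algorithm remains correct outside the diffusive class, where only the ranks may grow.

Discontinuous diffusion coefficients, branching geometries such as dendrites, and observations that average over many locations are not covered. We also do not know whether spatially correlated noise admits polylogarithmic forward filtering, since part 2 of Theorem 4.3 uses updates to the past.

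# Supplementary Material

## A Effective rank

We need two estimates, both uniform in $D$. The first gives decay of a shifted inverse. The second limits the number of small eigenvalues.

### A.1 Exponential weights

**Lemma A.1.** *Let $1/n\le\gamma\le1$ and $\mu=25K^3\gamma^4$. Let $\phi=\pm\gamma^2t$ or $\phi=\pm\gamma z_i$. In the second case, assume that $\Omega$ omits four consecutive values of $z_i$, and cut the circle in the middle of that gap. Then every $u$ supported in $\Omega$ satisfies*

$$\langle u,e^\phi He^{-\phi}u\rangle\ge-\mu\|u\|^2.$$

*Proof.* We have $e^{\pm\phi}Pe^{\mp\phi}u=P_\pm u$, where $P_\pm$ multiplies each entry of $P$ by the exponential of $\pm$ the increment of $\phi$ along that entry. Write $P_\pm=P_e\pm P_o$. The weight commutes with $V$ and $D$, so

$$\langle u,e^\phi He^{-\phi}u\rangle=\langle P_-u,V^{-1}P_+u\rangle+\langle u,Du\rangle\ge K^{-1}\|P_eu\|^2-\|P_ou\|^2.\tag{4}$$

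For the temporal weight, $\|P_o\|^2\le4\sinh^2(\gamma^2)\le8\gamma^4$, which suffices.

For the spatial weight, take $\|u\|=1$ and $a=\|Pu\|$. The part of $A_t$ with $z_i\ne z_i'$ is half the difference between $A_t$ and its conjugate by $(-1)^{z_i}$, so it has norm at most 2. Thus $\|P_e-P\|\le2(\cosh\gamma-1)\le2\gamma^2$, and $\|P_eu\|^2\ge a^2/2-4\gamma^4$.

Next,

$$\sum_t\left(\|u_{t-1}\|^2-\|A_tu_{t-1}\|^2\right)\le\|u\|^2-\|u-Pu\|^2=\langle Pu,2u-Pu\rangle\le3a.$$

By (A2) and $\sinh^2\gamma\le2\gamma^2$,

$$\|P_ou\|^2=\sinh^2\gamma\sum_t\|A_t^{(i)}u_{t-1}\|^2\le2\gamma^2(3Ka+K^2\gamma^2).\tag{5}$$

The right side of (4) is therefore at least

$$\frac{a^2}{2K}-6K\gamma^2a-(4+2K^2)\gamma^4\ge-(18K^3+4+2K^2)\gamma^4\ge-\mu.\qquad\square$$

### A.2 Counting slow directions

**Lemma A.2.** *Let $\Omega=B\times\mathcal I$, where $B$ is a cube of side at most $s$ and $\mathcal I$ is an interval of at most $\tau$ times. Let $w$ be an integer with $1\le w\le n^2/K$. Among functions supported in $\Omega$, the inequality $\|u\|\le10w\|Pu\|$ holds on a subspace of codimension at most*

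$$2q(1+\tau/w)\left(1+s\sqrt{2K/w}\right)^m.$$

*Proof.* Let $\tilde A_t$ and $\Delta_B$ be the principal submatrices of $A_t$ and $\Delta$ on $B$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Delta_B$. By (A2),

$$\tilde A_t^T\tilde A_t\preceq(1+K/n^2)I-\Delta_B/K.$$

The singular values, in decreasing order, thus satisfy $\sigma_i(\tilde A_t)^2\le\exp(K/n^2-\lambda_i/K)$. In particular, any product of at most $w$ of these matrices has norm below 2.

Let $\nu$ count the $\lambda_i$ that are at most $8K/w$. The matrix $\Delta_B$ dominates the graph Laplacian of a product of $m$ paths. A path with $s'\le s$ vertices has eigenvalues $4\sin^2(\pi i/2s')\ge4i^2/s^2$, for $0\le i<s'$. Hence $\nu\le q(1+s\sqrt{2K/w})^m$.

Divide $\mathcal I$ into windows of length $w$, the last possibly shorter. Let $\Phi_r$ be the product of the $\tilde A_t$ over a full window $r$. We use Horn's inequality $\prod_{i\le\rho}\sigma_i(XY)\le\prod_{i\le\rho}\sigma_i(X)\sigma_i(Y)$ (Horn and Johnson, 1991, Theorem 3.3.4). If $\rho=2\nu+1$ does not exceed the dimension, it gives

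$$\sigma_\rho(\Phi_r)^{2\rho}\le\exp(\rho-8(\nu+1))\le e^{-3\rho}.$$

So in all cases $\Phi_r$ has at most $2\nu$ singular values above $1/2$.

Let $a_r$ be the value of $u$ just before window $r$, so that $a_1=0$. For each full window, require $a_r$ to be orthogonal to the corresponding right singular vectors of $\Phi_r$. These conditions define a subspace with the stated codimension.

Let $g_r$ be the norm of $Pu$ on window $r$. On our subspace, solving $u_t=\tilde A_tu_{t-1}+(Pu)_t|_B$ gives

$$\|a_{r+1}\|\le\tfrac12\|a_r\|+2\sqrt w\,g_r,\qquad\|u_t\|\le2\|a_r\|+2\sqrt w\,g_r\quad(t\text{ in window }r).$$

The first inequality implies $(\sum_r\|a_r\|^2)^{1/2}\le4\sqrt w\|Pu\|$. The second then implies $\|u\|\le10w\|Pu\|$. $\square$

### A.3 Proof of Theorem 3.1

Let $R$ have level $j$, and put $J=\lceil\log_2((2m+3)\kappa/\delta)\rceil$.

**Small boxes: $2^j<40KJ$.** The block has at most $q(40KJ)^{m+2}$ rows, which proves the claim.

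**Intermediate boxes: $40KJ\le2^j\le n$.** Put $\gamma=4J/2^j$, so that $1/n\le\gamma\le1/(10K)$. Let $\mu=25K^3\gamma^4$, and note that $1/\mu\le\kappa$.

Apply Lemma A.2 with $w=\lfloor1/(100K^2\gamma^2)\rfloor$, $s=3\cdot2^j$ and $\tau=3\cdot4^j$. The codimension is $k=O(K^{3m/2+2}J^{m+2})$. On the resulting subspace,

$$\langle u,Hu\rangle\ge\|Pu\|^2/K\ge100K^3\gamma^4\|u\|^2=4\mu\|u\|^2.$$

Thus $H_\Omega$ has at most $k$ eigenvalues that are at most $2\mu$.

With $Z=(H_\Omega+2\mu I)^{-1}$, the resolvent identity gives

$$H_\Omega^{-1}=X+(2\mu Z)^JH_\Omega^{-1},\qquad X=\sum_{i=1}^J(2\mu)^{i-1}Z^i.\tag{6}$$

On the eigenspaces with eigenvalue above $2\mu$, the last term has norm at most $2^{-J}/\mu$. That term is therefore within $2^{-J}/\mu$ of a matrix of rank at most $k$.

It remains to bound $X_{R,\partial\Omega}$. Partition $\partial\Omega$ into at most $2m+2$ faces. A temporal face is at least $4^j$ steps from $R$. A spatial face is at least $2^{j-1}$ steps from $R$ in one coordinate. Spatial faces occur only when $2^j\le n/4$, and then $\Omega$ has the gap required by Lemma A.1.

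For each face, some weight $\phi$ in that lemma is thus larger on all of $R$ than on all of the face by at least $2J$. The lemma gives $\langle u,e^\phi(H_\Omega+2\mu I)e^{-\phi}u\rangle\ge\mu\|u\|^2$. Hence $\|e^\phi Ze^{-\phi}\|\le1/\mu$ and $\|e^\phi Xe^{-\phi}\|\le2^J/\mu$.

The block of $X$ from this face to $R$ therefore has norm at most $e^{-2J}2^J/\mu\le2^{-J}/\mu$. The total error in (6) is at most $(2m+3)2^{-J}/\mu\le\delta$.

**Long boxes: $2^j>n$.** Now $R$ is a time slab. Let $R_-$ and $R_+$ be the boxes of duration $n^2$ immediately before and after it, omitting any that do not exist. Their neighborhoods $\Omega_\pm$ lie in $\Omega\setminus\partial\Omega$.

Let $v=H_\Omega^{-1}h$, extended by zero, with $h$ supported on $\partial\Omega$. Then $Hv=0$ on $\Omega_\pm$ and on $R$, so

$$v|_{R_\pm}=-[H_{\Omega_\pm}^{-1}]_{R_\pm,\partial\Omega_\pm}H_{\partial\Omega_\pm,\Omega_\pm^c}\,v|_{\Omega_\pm^c},\qquad v|_R=-H_R^{-1}\sum_\pm H_{R,R_\pm}v|_{R_\pm}.$$

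The previous cases apply to $R_\pm$. Approximate the two inverse blocks in the first formula to accuracy $\delta'=\delta/(162\kappa^2)$. The resulting map $h\mapsto v|_R$ has at most the sum of the two ranks, and error at most $2(9\kappa)^2\delta'=\delta$. $\square$

## B Accuracy and cost of the algorithm

### B.1 Proof of Theorem 4.1

Let $\mathcal E_R$ be the projection of the ellipsoid $\{F_R\le1\}$ onto the coefficients of the children of $R$. It is the image of the unit ball under $\Theta_R^{1/2}$. To allow for rounding, we use only three properties of $E_R$, all satisfied by Algorithm 1:

- **(E1)** Its singular values lie within $1/(2L)$ of 1.
- **(E2)** Its number of columns is at most the number of eigenvalues of $\Theta_R$ above $\theta_j^2$.
- **(E3)** Every point of $\mathcal E_R$ is within $2\theta_j$ of its range.

By (E1), all singular values of every $U_R$ lie in $[1/2,2]$.

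**Accuracy.** Let $e_j$ be the distance from $\bar x$ to the space of level-$j$ functions $Uc$. We prove by induction that $e_j\le\eta_{j+1}/\kappa$, starting from $e_1=0$.

Let $Uc$ be the orthogonal projection of $\bar x$ at level $j-1$. Then $\|c\|\le2\|\bar x\|\le2\kappa^2$ and $\|HUc-f\|\le\kappa e_{j-1}\le\eta_j$. Thus $F_R(c,1)\le4\kappa^4+2\le5\kappa^4$ for every level-$j$ box $R$.

By (E3), $(Uc)|_R$ is within $4\sqrt5\,\kappa^2\theta_j\le54\kappa^3\eta_j$ of the range of $U_R$. There are at most $\kappa$ boxes and $\kappa\ge16$, so

$$e_j\le\eta_j/\kappa+54\kappa^{7/2}\eta_j\le\kappa^5\eta_j=\eta_{j+1}/\kappa.$$

At the root, $\hat x$ minimizes the true residual. Hence $\|H\hat x-f\|\le\kappa e_L\le\eta_{L+1}=\varepsilon/\kappa$, and $\|\hat x-\bar x\|\le\varepsilon$. The same argument applies to $f+e_{i'}$, which gives the bound for covariance queries.

**Rank.** Let $k$ be the rank bound of Theorem 3.1 for $\delta=\eta_2$. Since $\log(\kappa/\eta_2)=O(\ell^2)$, we have $k=O(K^{3m/2+2}\ell^{2m+4})$.

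Suppose $F_R(c,\alpha)\le1$, and let $u=Uc$, extended by zero. Then $\|u\|\le2$, and $g=(Hu-\alpha f)|_\Omega$ has norm at most $\eta_j$. We can write

$$u|_\Omega=\alpha H_\Omega^{-1}f|_\Omega+H_\Omega^{-1}g+H_\Omega^{-1}h,\qquad h=-H_{\Omega,\Omega^c}u|_{\Omega^c}.$$

The first term lies on a fixed line, and the second has norm at most $\kappa\eta_j$. The vector $h$ is supported on $\partial\Omega$ and has norm at most $18\le2\kappa$. By Theorem 3.1, $u|_R$ is within $3\kappa\eta_j$ of a fixed space of dimension at most $k+1$.

The combined basis of the children has a left inverse of norm at most 2. So $\mathcal E_R$ is within $6\kappa\eta_j=\theta_j$ of a space of dimension at most $k+1$. By the min-max principle and (E2), $E_R$ has at most $k+1$ columns. Each step of Algorithm 1 involves $O(1)$ boxes, so all its matrices have order $O(k)$.

**Locality.** We claim that the record of $R$ depends only on the rows of $(H,f)$ in boxes within distance 4 of $R$. This is clear at level 1. At level $j$, the record is determined by the records of the children of boxes within distance 2. By induction, these depend on rows at most four child boxes farther away, which is at most two level-$j$ boxes. The claim follows.

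Changing the rows at one site thus affects at most $9^{m+1}$ records per level, and Algorithm 2 recomputes all of them. A mean query needs one least-squares solve and $L-1$ matrix-vector products. Changing $s$ blocks of the model alters rows at $O(s)$ sites, and we recompute the affected records level by level.

**Initialization.** In a time-invariant model without data, the rows of $H$ are translates of one another at all times other than $0$ and $T-1$. Order the variables of each record by position relative to its box. By locality, each level then has $O(1)$ distinct records per spatial position. The prior table has $O(d+L)$ records, or $O(L)$ if the model is homogeneous, and each is computed once.

**Bit complexity.** Round $\kappa$ up and $\varepsilon$ down to powers of two. Compute $F_R$, $\Theta_R$, $G_R$ and the queries in exact rational arithmetic, so that only $E_R$ is rounded.

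Put $\zeta=\theta_j^2/(8L)$. Jacobi's method (Golub and Van Loan, 1996) finds, in polynomial bit time, a diagonal matrix $\Lambda$ and a dyadic matrix within $\zeta$ of an orthogonal matrix $O$ such that $\|\Theta_R-O\Lambda O^T\|\le\zeta$. Entries of $O(\ell^2)$ bits suffice. Let $E_R$ consist of the columns with $\Lambda_{ii}>2\theta_j^2$.

Property (E1) is immediate, and (E2) follows from Weyl's inequality. Since $\Theta_R\preceq I$, the distance in (E3) is at most $(2\theta_j^2+\zeta)^{1/2}+\zeta\le2\theta_j$. The entries of $G_R$ remain dyadic and gain $O(\ell^2)$ bits per level. Every operation therefore has bit cost $\tilde O(1)$. $\square$

### B.2 Proof of Theorem 4.2, part 1

An operation at time $t$ reads only boxes within distance 5 of an ancestor of a current site, and the children of those boxes. So a level-$j$ record more than 23 boxes before the current time is never read again. Call it expired. Keep each level's records ordered by time, and let a new record overwrite an expired one whenever there is one.

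Every stored record outside the prior table lies within distance 4 of an observed site. The unexpired ones occupy at most 28 time slabs, and are due to observations in the last $28\cdot4^j$ steps. Their number is thus $O(\min\{b4^j,\ 1+d2^{-jm}\})$. Splitting the sum over $j$ at $2^j=(d/b)^{1/(m+2)}$ gives $O(k_*+L)$ records in total. $\square$

## C Lower bounds

### C.1 Proof of Theorem 4.2, part 2

Take $q=1$, $V_t=I$ and $A=(1-n^{-2})(I-\Delta/(8m))$. Section 3.2 gives $K=O(1)$.

Let $h$ be the least power of two with $h^{m+2}\ge4d/b$; then $2\le h\le n$. The sublattice of spacing $h$ has $\nu=d/h^m=\Omega(k_*)$ points. Starting at time $n^3$, observe each of them once with unit noise variance, $b$ per step. Let observation $o$ be at $(z_o,t_o)$, and let $t$ be the last time. Then $t-t_o\le\nu/b\le h^2/4$.

Let $X=\mathrm{Cov}(x_t,y)$. Its column $o$ is $A^{t-t_o}\sum_{s=0}^{t_o}A^{2s}e_{z_o}$, so column $o$ of $(I-A^2)X$ is

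$$A^{t-t_o}e_{z_o}-A^{t+t_o+2}e_{z_o}.$$

The second vector has norm at most $e^{-2n}$. The first is a multiple, at least $3/4$, of the law of a random walk with mean squared displacement $(t-t_o)/4$. By Markov's inequality, at least three quarters of its mass lies in the cell $|z-z_o|_\infty<h/2$.

These cells are disjoint, so $\|\sum_oa_oA^{t-t_o}e_{z_o}\|_1\ge\frac38\|a\|_1$ for every $a$. Since $\|I-A^2\|\le1$, the smallest singular value of $X$ is at least $1/(4\sqrt d)$ for large $n$.

The filter mean is $X\,\mathrm{Cov}(y)^{-1}y$, and $\|\mathrm{Cov}(y)\|\le2dT$. Distinct data vectors $y\in\{0,1\}^\nu$ therefore give means that differ by at least $1/(8d^2T)$ in some entry. The memory state determines $y$, so it needs $\Omega(\nu)$ bits. By Fano's inequality, the same holds for a randomized algorithm whose answers are all correct with probability $2/3$.

Finally, the prior covariance minus the posterior covariance is $X\,\mathrm{Cov}(y)^{-1}X^T$. It has $\nu$ eigenvalues of size at least $1/(32d^2T)$, as stated in section 4.2. $\square$

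### C.2 Proof of Theorem 4.3

Both reductions read a Boolean product from a low-order term in the expansion of an inverse. A similar device is used for effective resistances by Goranci et al. (2018).

Let $\Sigma$ be the prior covariance of the trajectory. Then

$$\bar x=\Sigma f-\Sigma D\Sigma f+\Sigma D(\Sigma^{-1}+D)^{-1}D\Sigma f.\tag{7}$$

All observations will have the same precision $\omega$, and the entries of $f$ will be at most 2 in magnitude. The last term of (7) then has norm at most $\|\Sigma\|^3\|D\|^2\|f\|=\omega^2n^{O(1)}$. Choose $\omega$ to be an inverse power of $n$ for which this is below $\omega/(10n^2)$, and ask for the same accuracy in the queries.

**Part 1.** Let $q=2$ and $V_t=I$. Let $A$ shift the first component one step right and the second one step left. The left side of (A2) is at most $5\|x\|^2$, so $K=3n$ suffices. The state consists of moving particles that carry independent random walks.

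Put $r=n/2$. At time $t$, left-moving particle $i$ is at $2i-t$ and right-moving particle $j$ is at $2j+t$. They meet once in any $r$ consecutive steps.

During the $r$ steps starting at $t_0=n^4$, observe the sum of particles $i$ and $j$ at their meeting, with value zero, whenever $M_{ij}=1$. Then use one time step for each vector $v$. In that step, observe right-moving particle $j$ with value $v_j/\omega$ for every $j$, and query every left-moving particle $i$.

Since $f$ is supported on right-moving particles, $\Sigma f$ vanishes at the queried coordinates. Over these times, each covariance of a particle with itself is $t_0(1+O(n^{-3}))$. Let $v^{\rm sum}$ be the sum of the vectors received so far; the entries of $Mv^{\rm sum}$ are at most $r^2$. By (7), the answer to query $i$, divided by $-\omega t_0^2$, is $(Mv^{\rm sum})_i+O(1/n)$.

Rounding and subtracting the previous result gives $Mv$. The reduction uses $O(r^2)$ operations, all in time order, and $d=4r$. Amortized time $O(d^{1-\delta})$ would contradict the conjecture.

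**Part 2.** Let $n$ be the least power of two with $n\ge(r+2)(2r+3)$. Use the locations $z_i=i(2r+3)$ for $-1\le i\le r$, and the times $0,\dots,r+1$. We have $A\mathbf 1=\mathbf 1$, and $A^s$ has range $s$. Hence

$$\Sigma\big((z_i,t),(z_{i'},t')\big)=1_{i=i'}\,g(t,t')+\frac{\min(t,t')+1}{n},\qquad g(t,t')=\sum_{s=0}^{\min(t,t')}A^{t+t'-2s}(0,0).$$

The matrix $A$ is circulant and positive semidefinite, with an eigenvalue equal to 1. So $g\ge1/n$.

Insert an observation of value zero at $(z_i,j)$ whenever $M_{ij}=1$. Given $v$, extended by zeros, replace the observations at $z_0$ so that $f_{(z_0,t)}=2v_t-v_{t-1}-v_{t+1}$ for $0\le t\le r+1$. Summation by parts gives $(\Sigma f)(z_i,t)=v_t/n$ for $i\ne0$.

Query $(z_i,r+1)$ and subtract the answer at $(z_{-1},r+1)$. The terms common to all locations cancel in (7). Up to an error of $0.4\,\omega/n^2$, the result is

$$-\frac\omega n\sum_jM_{ij}v_j\,g(r+1,j).$$

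This is zero if $(Mv)_i=0$, and at most $-\omega/n^2$ otherwise. Thus $O(r^2)$ operations solve OMv with $d=O(r^2)$. Amortized time $O(d^{1/2-\delta})$ would again contradict the conjecture. $\square$

## D Proof of Theorem 5.1

Now $H=(P^p)^TP^p+D$. We establish replacements for Lemmas A.1 and A.2. Constants may depend on $p$.

**Interpolation.** Since $\|A\|\le1$, we have $\langle u,Pu\rangle\ge0$. For $s>0$ this gives $\|(P+s)^{-1}\|\le1/s$ and $\|P(P+s)^{-1}\|\le1$. From the identity $Pu=(P+s)^{-1}P^2u+sP(P+s)^{-1}u$, optimizing over $s$ yields the classical Landau-type inequality $\|Pu\|^2\le4\|P^2u\|\|u\|$.

The sequence $2^{i^2}\|P^iu\|$ is therefore log-convex. If $\|u\|=1$ and $\|P^pu\|=a^p$, then

$$\|P^iu\|\le2^{p^2}a^i,\qquad0\le i\le p.\tag{8}$$

**Weights.** Define $P_\pm$ entrywise as in Lemma A.1. These operators commute with $P$, because scalar convolutions commute with each other and with the time shift. The bound on $P_e-P$ and inequality (5) hold on the whole grid. For either kind of weight and $0<\vartheta\le1$, we get

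$$\|(P_\pm-P)v\|\le\vartheta\|Pv\|+\beta\|v\|,\qquad\beta=5K\gamma^2/\vartheta.$$

Expand $P_\pm^p$ binomially, apply this inequality repeatedly, and use (8). For a sufficiently small constant $\vartheta$,

$$\|(P_\pm^p-P^p)u\|\le2^{p^2}\big((a+\vartheta a+\beta)^p-a^p\big)\le\tfrac14a^p+\beta',\qquad\beta'=C(K\gamma^2)^p,$$

where we take $C\ge1$. It follows that

$$\langle P_-^pu,P_+^pu\rangle\ge\tfrac7{16}a^{2p}-\tfrac52a^p\beta'-\beta'^2\ge-5\beta'^2.$$

So Lemma A.1 holds with $\mu=5\beta'^2$, provided the spatial gap has width at least $4p$.

**Slow directions.** Apply Lemma A.2 with $w=\lfloor c/(K^2\gamma^2)\rfloor$. Unit vectors in its subspace have $\|Pu\|\ge K^2\gamma^2/(10c)$. By (8) with $i=1$, they satisfy $\|P^pu\|^2\ge4\mu$ once the constant $c$ is small enough.

**Conclusion.** Put $\kappa=16\cdot4^pKdT^{2p}\Gamma^2$. The matrix $H$ now has range $2p$ in space and $p$ in time, and its blocks between disjoint sets of sites have norm at most $4^p$. Thicken $\partial\Omega$ accordingly. Start the hierarchy, with identity bases, at the first level for which $2^j\ge2p$.

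In appendix A.3, treat boxes with $2^j<C'KJ$ as small, for a large constant $C'$. For the intermediate boxes we then have $w\ge1$, the gap is wide enough, and each face is still separated from $R$ by a weight difference of at least $2J$. For long boxes, $R_\pm$ have duration $n^2\ge p$, so that argument applies with $4^p$ in place of 9. This proves Theorem 3.1 for the prior (3).

Appendix B uses only this rank bound, the locality of $H$, the bounds expressed by $\kappa$, and translation invariance away from the first and last $p$ times. Its conclusions follow. $\square$
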